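# Splitting-Based Races of Mutated Policies: Near-Optimal Rates for Arbitrary Replayable Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract:**

In a race between K mutations of a policy, each game is usually credited to one mutation. Mutated policies often agree, however, so one game can be informative about many of them. How many games are really needed, and which ones should be played?

We study this question for episodic environments whose random seeds can be replayed, and for policies whose move probabilities can be computed. No Markov property is assumed. We define a complexity $C(\varepsilon)$ which depends on the dynamics and on the policies. One algorithm, with no knowledge of the environment, estimates the K efficiencies (or the K gains over a deterministic baseline) to accuracy $\varepsilon$ with risk $\delta\le1/16$. It plays $O\big((C(\varepsilon/256)+1/\varepsilon)\log(K\log(e/\varepsilon)/\delta)\big)$ games on average. Conversely, take any dynamics, and let the results be independent coin flips with means in $[1/4,3/4]$. Every procedure which is valid for all means then needs $C(24\varepsilon)\log(1/(4\delta))$ games on average, even if it knows the dynamics. Neither bound has any further dependence on the length of the games or on the number of states or moves.

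We deduce gap-dependent upper and lower bounds for races and for selecting the best deterministic policy, with one more logarithmic factor. We also show that replay is essential: without it, not knowing the dynamics can cost a factor of order $K^{1/3}/\log(K/\delta)$.

**Keywords:** Reinforcement learning, Genetic Programming, Races, Policy evaluation, Splitting.

## 1 Introduction

Genetic programming for reinforcement learning spends most of its time playing games to validate mutations. Hoock & Teytaud (2010) organized this validation as a race, termed BGP, and proved its consistency. They left rates as further work.

BGP, like the Bernstein races of Mnih *et al.* (2008), treats the mutations as unrelated arms. At accuracy $\varepsilon$ this costs about $K/\varepsilon^2$ games. But a mutation such as a new pattern may alter only a few decisions, and related mutations may alter the same ones. Exploiting this raises two questions:

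- If the dynamics were known, which games should be played?
- How can these games be produced when the dynamics is unknown, and too large to be learnt?

The first is a problem of experimental design. The second is the real difficulty. The effort that a move deserves depends on how much the policies will disagree *later*, in positions which have not been seen and may never occur again.

We show that this difficulty disappears when seeds can be replayed. The algorithm works as follows:

- Each mutation has a price, which grows when the mutation is poorly covered.
- The prices define a norm. A position is visited at a rate equal to the norm of the vector of probabilities with which the policies reach it.
- By the triangle inequality, the children of a position require at least as many visits as the position itself. Games must therefore sometimes be split, but are never abandoned, and no prediction of the future is needed.

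We never assume that the effects of two mutations add up.

The closest results are the following. Kearns *et al.* (1999) and Ng & Jordan (2000) share trajectory trees or seeds between policies. Playing all the distinct games of each seed can cost about $\sqrt K$ times more than necessary (section 5.2). Li *et al.* (2022) obtain near-optimal instance-dependent rates for contextual bandits, that is, for games of one move.

For longer games, Dann *et al.* (2023), Chen *et al.* (2024) and Narang *et al.* (2024) give instance-dependent bounds in tabular Markov decision processes. Their bounds involve the horizon or the number of states. They also exploit the merging of histories, so they neither imply ours nor follow from ours. Liu *et al.* (2024) design a behavior policy for several targets with the help of offline data, and Wang (2026) certifies one policy from history-dependent logs. Jia *et al.* (2023) study the worst case over Markov environments. We know of no earlier algorithm for many policies which nearly matches a lower bound for every dynamics, with arbitrary horizon and no Markov assumption.

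Several tools are classical: splitting (Kahn & Harris, 1951), soft truncation (Catoni, 2012), exponential weights (Freund & Schapire, 1997), and the control of all importance-sampling variances by one distribution over policies (Dudík *et al.*, 2011). The main new step is Lemma 4.1, which shows that splitting along a norm has a cost and a variance free of the horizon.

Section 2 gives confidence bounds for weighted results. Section 3 defines the model and the complexity. Section 4 contains the algorithm and the upper and lower bounds. Section 5 treats examples and the case without replay.

## 2 Non-asymptotic confidence bounds

Logarithms are natural, $O(\cdot)$ hides only universal constants, $0/0=0$, and $0<\delta\le 1/16$. For $w\ge0$ let
$$\psi(w)=\frac{w^2}{1+w}=w-\frac{w}{1+w}.$$
This function is increasing and convex, and $\psi(2w)\le4\psi(w)$. Its second derivative $2/(1+w)^3$ is decreasing.

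Our importance weights can be very large, but their mean is known. The weight lost by truncation can therefore be measured, and it serves as an empirical variance.

**Lemma 2.1 (Confidence bound for weighted results).** *Let $(z_t,W_t,Y_t)_{t\le T}$ be adapted to a filtration $(\mathcal F_t)$, with $0\le z_t\le1$, $|Y_t|\le W_t$, and*
$$E[W_t\mid\mathcal F_{t-1},z_t]=z_t,\qquad E[Y_t\mid\mathcal F_{t-1}]=\theta .$$
*Put*
$$y_t=\frac{Y_t}{1+W_t},\qquad b_t=z_t-\frac{W_t}{1+W_t},\qquad h_t=E[\psi(W_t)\mid\mathcal F_{t-1}].$$
*Then $E[e^{b_t}\mid\mathcal F_{t-1}]\le1+4h_t$. Moreover, for each $L>0$, with probability at least $1-3e^{-L}$,*
$$\Big|\sum_t y_t-T\theta\Big|\le4\sum_t b_t+25L. \tag{1}$$

**Proof:** We drop $t$ and condition on $\mathcal F_{t-1}$.

- We have $Eb=h$. Also $b^2\le z^2+W^2/(1+W)^2\le2\psi(z)+\psi(W)$. Jensen's inequality gives $E\psi(z)\le h$, so $Eb^2\le3h$.
- We have $|Y-y|\le\psi(W)$ and $y^2\le\psi(W)$. Hence $|Ey-\theta|\le h$ and $Ey^2\le h$.

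Both $b$ and $y$ lie in $[-1,1]$, where $e^u\le1+u+u^2$. Therefore
$$Ee^{b}\le1+4h,\qquad Ee^{-b/6}\le e^{-h/12},\qquad Ee^{\pm y}\le e^{\pm\theta+2h}.$$
The inequalities for $-b/6$ and $\pm y$ define three exponential supermartingales. By Markov's inequality, outside an event of probability at most $3e^{-L}$,
$$\sum h_t\le2\sum b_t+12L\quad\text{and}\quad\Big|\sum y_t-T\theta\Big|\le2\sum h_t+L.$$
Eq. 1 follows. □

**Lemma 2.2 (Sums of independent weights).** *If $U_1,\dots,U_J$ are independent, nonnegative and integrable, then*
$$E\psi\Big(\sum_iU_i\Big)\le\sum_iE\psi(U_i)+\mathbf 1_{J\ge2}\,\psi\Big(\sum_iEU_i\Big).$$

**Proof:** The case $J\le1$ is trivial. Since $\psi''$ decreases, the function $\psi(\sum u_i)-\sum\psi(u_i)$ is concave in each $u_i$ separately. Apply Jensen's inequality to one variable at a time, then drop the terms $-\psi(EU_i)$. □

## 3 Racing algorithms with shared games

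**Environments.** A *history* is an initial observation followed by finitely many (move, observation) pairs. Observations belong to a countable set. The history determines a finite set of legal moves. A history with no legal move is a *record*.

A *seed* fixes all the answers of the environment, including those of an opponent. It thus defines a finite tree of histories, in which a node has one child per legal move and each leaf $x$ carries a result $r(x)\in[0,1]$. An *environment* is any probability law on such trees. Its *dynamics* is the law of the tree without the results.

To play a *game*, a procedure takes either a new independent seed or a seed that it has already used. It chooses moves from the root to a leaf, and it sees the histories on this path and the result. Every game costs 1, including a replayed one. A simulator whose state can be saved and restored gives this access, if its answers are stored.

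**Policies.** The mutations are $K$ policies $s\in S$, possibly randomized and history-dependent. Their move probabilities at any visited history can be computed. We define:

- $P_s(v)$, the product of the probabilities that $s$ gives to the moves of the history $v$. For a child of a visited node, it is known before the move is played.
- $\nu(x)$, the probability that the record $x$ is a leaf of the tree. Sums over $x$ are restricted to $\nu(x)>0$. We have $\sum_x\nu(x)P_s(x)=1$.
- $\mu(x)$, the mean of $r(x)$ given that $x$ is a leaf.
- $e(s)=\sum_x\nu(x)P_s(x)\mu(x)$, the efficiency of $s$.

We treat two cases together. *With a baseline*, a deterministic policy $0$ is given; its random bits, if any, can be put in the initial observation. *Without a baseline*, we set $P_0\equiv0$ and $e(0)=0$. In both cases
$$a_s=P_s-P_0,\qquad g_s=e(s)-e(0)=\sum_x\nu(x)a_s(x)\mu(x).$$

**Tasks.** A procedure has risk $\delta$ if it stops almost surely and its output is wrong with probability at most $\delta$. There are three tasks.

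- *Estimation.* Given $\varepsilon=(\varepsilon_s)\in(0,1]^S$, output $(\hat g_s)$ with $|\hat g_s-g_s|\le\varepsilon_s$ for all $s$. We write $\varepsilon_{\min}=\min_s\varepsilon_s$.
- *Race.* Given thresholds $\theta_\pm\in[-1,1]$ with $\gamma=\theta_+-\theta_-\in(0,1]$, accept or discard each $s$. Accepting requires $g_s>\theta_-$, and discarding requires $g_s<\theta_+$. The thresholds of BGP correspond to gains of $0.001$ and $0.004$.
- *Selection.* Given $\gamma\in(0,1]$, output a policy whose efficiency is within $\gamma$ of the best one.

The race reduces to estimation in the usual way, through the function *estimate* of section 4.2.

> **Race.** Let $R$ be the least integer with $2^{1-R}<\gamma$. Initially all mutations are active.
> **for** $i=1,\dots,R$, while some mutation is active, **do**
> - Call *estimate* on the active mutations, with accuracy $2^{-i}$ and risk $\delta\gamma^2/(KR)$.
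> - Accept and remove those with $\hat g_s-2^{-i}>\theta_-$.
> - Among the others, discard and remove those with $\hat g_s+2^{-i}<\theta_+$.

**Complexity.** Put
$$\varphi_\varepsilon(a,n)=\frac{a^2}{\varepsilon^2n+\varepsilon|a|}.$$
A *design of size $N$* for $\varepsilon\in(0,\infty)^S$ is a function $n$ on records such that
$$0\le n\le N,\qquad\sum_x\nu(x)n(x)\le N,\qquad\sum_x\nu(x)\,\varphi_{\varepsilon_s}(a_s(x),n(x))\le1\quad\text{for all }s. \tag{2}$$
We define $C(\varepsilon)$ as the infimum of the sizes of such designs.

Think of $\nu(x)n(x)$ as the number of seeds on which $x$ is played. Without the term $\varepsilon|a|$, the last condition would bound the variance of importance sampling by $\varepsilon_s^2$. This term allows each policy to neglect records of total probability of order $\varepsilon_s$.

The complexity cannot increase when an $\varepsilon_s$ increases or a mutation is removed. Moreover, for $\kappa\ge1$,
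$$C(\varepsilon)\le4\sum_s\varepsilon_s^{-2},\qquad C(\varepsilon/\kappa)\le\kappa^2\Big(C(\varepsilon)+2\sum_s\varepsilon_s^{-1}\Big). \tag{3}$$
Indeed, $|a_s|\le1$ and $\sum_x\nu|a_s|\le2$. The first bound follows from the design $\sum_s2|a_s|/\varepsilon_s^2$. The second follows by replacing a design $n$ with $\kappa^2(n+\sum_s|a_s|/\varepsilon_s)$.

Without a baseline, the Cauchy–Schwarz inequality gives, for any design of size $N$,
$$1=\Big(\sum_x\nu P_s\Big)^2\le\sum_x\nu\,(\varepsilon_s^2n+\varepsilon_sP_s)\le\varepsilon_s^2N+\varepsilon_s. \tag{4}$$

## 4 Theoretical analysis for genetic programming

### 4.1 Splitting the games of one seed

Fix $\varepsilon$, an integer $N\ge1/\varepsilon_{\min}$, and prices $\lambda_s>0$ with $\sum_s\lambda_s=N$. For a nonzero $z\in[0,\infty)^S$, let $\|z\|$ be the unique $m>0$ such that
$$\sum_s\lambda_s\psi(z_s/m)=1, \tag{5}$$
and let $\|0\|=0$. This is a Luxemburg norm. The triangle inequality follows from the convexity of $\psi$, because $(z+z')/(\|z\|+\|z'\|)$ is a convex combination of $z/\|z\|$ and $z'/\|z'\|$.

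We work in a *reduced tree*, with root $o$.

- Without a baseline, it is the tree of the seed. Then $P_s(o)=1$, and we put $r_0=0$.
- With a baseline, we first play the baseline, and obtain a record $x_0$ and a result $r_0$. Its whole path is contracted into $o$. The children of $o$ are the nodes outside this path whose parent is on it. We put $P_s(o)=1-P_s(x_0)$.

In both cases $P_s(v)$ is the sum of $P_s(c)$ over the children $c$ of an internal node $v$. Define
$$z_s(v)=\frac{P_s(v)}{\varepsilon_sN},\qquad m(v)=\|z(v)\|,\qquad w(v)=\frac{z(v)}{m(v)}.$$
Let $\mathrm{round}(u)$ be a random integer in $\{\lfloor u\rfloor,\lceil u\rceil\}$ with mean $u$. All random choices below are independent.

> **Function** *split*$(\varepsilon,N,\lambda)$
> - Take a new seed, and play the baseline if there is one.
> - Put $\mathrm{round}(m(o))$ particles at $o$.
> - **while** some particle is at an internal node $v$ **do**
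>   - Let $\rho=\sum_{c\text{ child of }v}m(c)/m(v)$.
>   - Replace this particle with $\mathrm{round}(\rho)$ particles.
>   - Send each of them to a child $c$, drawn with probability $m(c)/(\rho\,m(v))$.
> - Let $x_1,x_2,\dots$ be the leaves of the final particles, with repetitions.
> - Return, for all $s$, the numbers $z_s(o)$, $W_s=\sum_iw_s(x_i)$ and $Y_s=\sum_iw_s(x_i)(r(x_i)-r_0)$.

The triangle inequality gives $\rho\ge1$, so no particle dies. We can therefore follow one particle down to a leaf, and later resume each postponed particle by replaying the seed. The function uses one game per final particle, plus at most one for the baseline.

**Lemma 4.1 (Cost and variance of *split*).** *In every environment, $|Y_s|\le W_s$, the mean of $W_s$ given the tree is $z_s(o)$, and $EY_s=g_s/(\varepsilon_sN)$. If $N>C(\varepsilon)$, then for all prices the expected number of games is at most 3, and*
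$$\sum_s\lambda_sE\psi(W_s)\le14. \tag{6}$$

**Proof:** First, we condition on the tree and its results.

By induction from the root, the expected number of particles that reach $v$ is $m(v)$. Hence $W_s$ has mean $\sum_xz_s(x)=z_s(o)$, where the sum is over the leaves of the reduced tree. Likewise, $Y_s$ has mean $\sum_xP_s(x)(r(x)-r_0)/(\varepsilon_sN)$. Adding the leaf $x_0$ to this sum does not change it, so its average over trees is $g_s/(\varepsilon_sN)$. The inequality $|Y_s|\le W_s$ is clear.

Second, still given the tree, we bound the fluctuations. Consider one particle at a node $v$ with $m(v)>0$. Let $W^v$ be the sum of the vectors $w$ of its final descendants; as above, $EW^v=w(v)$. Let $d(v)$ be the expected number of these descendants, and let $F(v)=\sum_s\lambda_sE\psi(W^v_s)$. We claim that
$$F(v)\le5d(v)-4. \tag{7}$$
The proof is by induction from the leaves.

- At a leaf, $F(v)=1=d(v)$ by Eq. 5.
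- At an internal node, let $J=\mathrm{round}(\rho)$. Given $J$, the vector $W^v$ is a sum of $J$ independent vectors, each of mean $w(v)/\rho$.
- Since $J\le2\rho$, Eq. 5 gives $\sum_s\lambda_s\psi(Jw_s(v)/\rho)\le4$.
- Since $J\ge1$, we have $\Pr(J\ge2)\le EJ-1=\rho-1$.
- Let $E_c$ denote the average over the child drawn by one particle, so that $d(v)=\rho E_cd(c)$. Lemma 2.2 gives
$$F(v)\le\rho E_cF(c)+4(\rho-1)\le5d(v)-4\rho+4(\rho-1)=5d(v)-4.$$

If there are at least two initial particles, then $m(o)>1$ and their number is at most $2m(o)$. One more application of Lemma 2.2, with $m(o)d(o)=\sum_xm(x)$, gives
$$\sum_s\lambda_sE[\psi(W_s)\mid\text{tree}]\le5\sum_xm(x)+4\sum_s\lambda_s\psi(z_s(o)). \tag{8}$$
This also holds when $m(o)=0$, as there is then no particle.

Third, we average over trees. Since $N>C(\varepsilon)$, there is a design $n$ of size $N$.

A leaf $x$ of the reduced tree has $P_0(x)=0$, so $z_s(x)=|a_s(x)|/(\varepsilon_sN)$. Eq. 5 can be written as $m=\sum_s\lambda_sz_s^2/(m+z_s)$. Distinguishing whether or not $m(x)\le n(x)/N$, we get
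$$m(x)\le\frac{n(x)}N+\sum_s\frac{\lambda_sz_s(x)^2}{n(x)/N+z_s(x)}=\frac{n(x)}N+\sum_s\frac{\lambda_s}N\,\varphi_{\varepsilon_s}(a_s(x),n(x)).$$
Multiply by $\nu(x)$ and sum. By Eq. 2, the expectation of $\sum_xm(x)$ is at most 2. This proves the bound on the number of games.

It remains to show that $E\psi(z_s(o))\le1/N$.

- With a baseline, $z_s(o)=|a_s(x_0)|/(\varepsilon_sN)$. Since $n\le N$, we have $\psi(z_s(o))\le\varphi_{\varepsilon_s}(a_s(x_0),n(x_0))/N$. The law of $x_0$ is $\nu P_0\le\nu$, so Eq. 2 applies.
- Without a baseline, $\psi(z_s(o))=1/(N(\varepsilon_s^2N+\varepsilon_s))$, and Eq. 4 applies.

The expectation of the right-hand side of Eq. 8 is thus at most $5\cdot2+4=14$. □

### 4.2 Estimating all the mutations

Eq. 6 controls only a weighted average over the mutations. We now adapt the prices to control each of them.

> **Function** *trial*$(\varepsilon,N,L)$
> - Set $B_s=G_s=0$ for all $s$.
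> - **repeat** $LN$ times:
>   - Set $\lambda_s=Ne^{B_s}/\sum_{s'}e^{B_{s'}}$, and call *split*$(\varepsilon,N,\lambda)$.
>   - For all $s$, add $z_s(o)-W_s/(1+W_s)$ to $B_s$, and add $Y_s/(1+W_s)$ to $G_s$.
> - If at any point more than $24LN$ games would be needed, stop and fail.
> - If at the end $\max_sB_s>57L$, fail. Otherwise return $\hat g_s=\varepsilon_sG_s/L$.

> **Function** *estimate*$(\varepsilon,\delta)$
> - **for** $j=1,2,\dots$, call *trial*$(\varepsilon/256,N_j,L_j)$, with $N_j=2^j\lceil256/\varepsilon_{\min}\rceil$ and $L_j=\lceil\log(6Kj^2/\delta)\rceil$.
> - Return the output of the first trial that does not fail.

**Theorem 4.2 (Rate of *estimate*).** *In every environment, the function estimate solves the estimation task with risk $\delta$. Its expected number of games is*
$$O\left(\Big(C(\varepsilon/256)+\frac1{\varepsilon_{\min}}\Big)\log\frac{K\log(e/\varepsilon_{\min})}{\delta}\right).$$

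**Proof:** Write $\eta=\varepsilon/256$. We analyze each trial as if it were continued beyond its limit on games. This does not change the output of a trial that does not fail.

First, we bound the risk. For each $s$, Lemma 2.1 applies with $T=LN$ and $\theta=g_s/(\eta_sN)$; the condition $z_s(o)\le1$ holds because $N\ge1/\eta_s$. Outside an event of probability $3Ke^{-L}$, a trial that does not fail therefore satisfies
$$|\hat g_s-g_s|\le(4\cdot57+25)\,\eta_s\le\varepsilon_s\quad\text{for all }s.$$
This holds whether or not $N>C(\eta)$. The total risk is at most $\sum_j3Ke^{-L_j}\le\sum_j\delta/(2j^2)<\delta$.

Second, a trial with $N>C(\eta)$ fails with probability at most $1/4$:

- By Lemma 4.1, its expected number of games is at most $3LN$. The limit is exceeded with probability at most $1/8$.
- Let $Z=\sum_se^{B_s}$. By Lemma 2.1 and Eq. 6, each iteration multiplies $Z$ by at most $1+56/N$ in conditional expectation. At the end $EZ\le Ke^{56L}$, so $\Pr(\max_sB_s>57L)\le Ke^{-L}\le1/8$.

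Third, let $j_0$ be the first index with $N_{j_0}>C(\eta)$. Trial $j$ uses at most $24L_jN_j$ games, and trial $j_0+i$ takes place with probability at most $4^{-i}$. The function thus stops almost surely, after $O(L_{j_0}N_{j_0})$ games on average. Finally $N_{j_0}=O(C(\eta)+1/\varepsilon_{\min})$, and Eq. 3 gives $j_0=O(\log(2K/\varepsilon_{\min}))$. □

### 4.3 A lower bound for every dynamics

Fix a dynamics. For a function $\mu$ from records to $[0,1]$, the *coin environment* $\mu$ is the one in which, given the tree, the results are independent Bernoulli variables with means $\mu(x)$. A procedure is *informed* if it is required to have risk $\delta$ only in the coin environments of this dynamics. It may therefore be designed with full knowledge of the dynamics.

We use the change-of-measure inequality of Kaufmann *et al.* (2016, Lemma 1). Suppose that the expected number of games under $\mu$ is finite, and let $\nu(x)n(x)$ be the expected number of seeds on which $x$ is played. Let $\mu$ take values in $[1/4,3/4]$, and let $|\mu'-\mu|\le1/8$. Then, for any event $A$ determined by the finished run,
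$$\mathrm{kl}\big(\Pr\nolimits_\mu(A),\Pr\nolimits_{\mu'}(A)\big)\le\sum_x\nu n\,\mathrm{kl}(\mu,\mu')\le10\sum_x\nu n\,(\mu-\mu')^2, \tag{9}$$
where $\mathrm{kl}$ is the Bernoulli divergence.

Here the records play the role of arms, the first visit to a leaf of a seed is a pull, and the trees without results are auxiliary randomness. The proof, by Wald's identity and data processing, is unchanged for countably many arms because the log-likelihood ratios are bounded. The second inequality comes from $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

Put $\beta=\log(1/(4\delta))$. If $\Pr_\mu(A)\ge1/2$ and $\Pr_{\mu'}(A)\le\delta$, the left-hand side of Eq. 9 is at least $\beta/2$.

**Lemma 4.3 (A valid procedure yields a design).** *Let $\mu$ take values in $[1/4,3/4]$, and let $\Delta\in(0,\infty)^S$. Assume that for each $s$ there are a sign $\sigma_s$ and an event $A_s$, determined by the output, such that:*

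- *$\Pr_\mu(A_s)\ge1/2$;*
- *$\Pr_{\mu'}(A_s)\le\delta$ whenever $g_s(\mu')=g_s(\mu)+\sigma_s\Delta_s$.*

*Then the expected number $N$ of games under $\mu$ is at least $\beta\,C(8\Delta)$.*

**Proof:** Assume $N<\infty$, and define $n$ as above. Clearly $\sum\nu n\le N$. The decision to use an $i$-th seed is independent of the tree of this seed. Hence $\nu(x)n(x)$ is at most $\nu(x)$ times the expected number of seeds, and $n\le N$.

We show that $n'=n/\beta$ is a design of size $N/\beta$ for $8\Delta$. Fix $s$, and put
$$\epsilon=8\Delta_s,\qquad f=\frac{|a_s|}{\epsilon n'+|a_s|}\in[0,1],\qquad V=\sum_x\nu\,\varphi_\epsilon(a_s,n')=\frac1\epsilon\sum_x\nu|a_s|f.$$
We have $V\le2/\epsilon<\infty$. Suppose that $V>1$, and let $\mu'=\mu+\sigma_s\,\mathrm{sign}(a_s)f/(8V)$.

- We have $|\mu'-\mu|\le1/8$, and $g_s$ is shifted by $\sigma_s\epsilon/8=\sigma_s\Delta_s$.
- Since $n'f\le|a_s|/\epsilon$, we have $\sum\nu n'f^2\le V$. The right-hand side of Eq. 9 is thus at most $10\beta/(64V)<\beta/2$.

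This contradicts Eq. 9 for the event $A_s$. Hence $V\le1$. □

**Theorem 4.4 (Lower bound for estimation).** *For every dynamics, every family of policies and every $\mu$ with values in $[1/4,3/4]$, an informed estimation procedure plays on average at least $C(24\varepsilon)\log(1/(4\delta))$ games in the coin environment $\mu$.*

**Proof:** Apply Lemma 4.3 with $\Delta_s=3\varepsilon_s$, $\sigma_s=1$ and $A_s=\{|\hat g_s-g_s(\mu)|\le\varepsilon_s\}$. □

**Remark:** Theorems 4.2 and 4.4 differ in three ways.

- The logarithms differ. They agree up to a constant when $\delta\le1/(K\log(e/\varepsilon_{\min}))$.
- The accuracy is rescaled by a constant. By Eq. 3, this changes $C$ by at most a constant factor plus $O(\sum_s1/\varepsilon_s)$.
- The upper bound contains $1/\varepsilon_{\min}$. Without a baseline, this is at most $C(\varepsilon/256)$ by Eq. 4. With a baseline, the same holds if a mutation of smallest $\varepsilon_s$ is deterministic and leaves the baseline with probability at least $\varepsilon_s$ (section 5.1).

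### 4.4 Races and selection

Put $\Lambda=\log(2/\gamma)\,\log(K/(\gamma\delta))$.

**Theorem 4.5 (Rates for races and selection).** *The upper bounds below hold in every environment. The lower bounds hold for every informed procedure, in every coin environment with means in $[1/4,3/4]$. All bounds are on the expected number of games.*

1. *Let $\Delta_s=\max(\theta_+-g_s,\ g_s-\theta_-)$. The race of section 3 has risk $\delta$ and uses*
$$O\big(\Lambda\,(C(\Delta/1024)+1/\min\nolimits_s\Delta_s)\big)$$
*games. Every race needs $C(8\Delta)\log(1/(4\delta))$ games.*

2. *Let the $K\ge2$ policies be deterministic, let $s_*$ be a best one, and let $\Delta_s=\max(e(s_*)-e(s),\gamma)$. Let $C_*$ be the complexity with $s_*$ as the baseline. One procedure, which does not know $s_*$, solves the selection task with risk $\delta$ and*
$$O\big(\Lambda\,(C_*(\Delta/4096)+1/\min\nolimits_{s\ne s_*}\Delta_s)\big)$$
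*games. If $e(s_*)-e(s)>\gamma$ for all $s\ne s_*$, every selection procedure needs $C_*(16\Delta)\log(1/(4\delta))$ games.*

**Proof:** First, consider the race. The probability that some stage returns an inaccurate estimate is at most $\delta\gamma^2/K$.

- At stage $R$ every remaining mutation receives a verdict, since $2^{1-R}<\gamma$. Accurate estimates give correct verdicts.
- An accurate stage $i$ removes every $s$ with $\Delta_s>2^{1-i}$. So, if all earlier stages were accurate, the mutations active at stage $i$ satisfy $2^{-i}\ge\Delta_s/4$. This also holds for $i=1$, since $\Delta_s\le2$.
- In that case, by Theorem 4.2 and the monotonicity of $C$, the conditional expected cost of stage $i$ is $O\big((C(\Delta/1024)+1/\min_s\Delta_s)\log(K/(\gamma\delta))\big)$.
- In any case, by Eq. 3, it is $O\big(K\gamma^{-2}\log(K/(\gamma\delta))\big)$. Multiplied by $\delta\gamma^2/K$, this is absorbed in the previous bound.

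Summing over the $R=O(\log(2/\gamma))$ stages gives the upper bound.

For the lower bound, let $A_s$ be the more likely verdict on $s$ under $\mu$. Acceptance is wrong when $g_s$ is decreased by $\Delta_s$, and discarding is wrong when $g_s$ is increased by $\Delta_s$. Lemma 4.3 applies.

Second, consider selection. Let $R$ now be the least integer with $2^{2-R}\le\gamma$. At stage $i\le R$, take any active policy $s_0$ as the baseline, and call *estimate* with accuracy $2^{-i}$ and risk $\delta\gamma^2/(KR)$. Remove the policies whose estimate is more than $2^{1-i}$ below the largest one. Stop after stage $R$, or when one policy remains, and output an active policy.

If the estimates are accurate, $s_*$ is never removed, and the survivors of stage $i$ are within $2^{2-i}$ of it. Thus the output is correct, and all policies active at stage $i$, including $s_0$, satisfy $2^{-i}\ge\Delta_s/8$.

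The function $\varphi_\epsilon(a,n)$ is even and convex in $a$, so
$$\varphi_{2\epsilon}(a-a',n)=\varphi_\epsilon\Big(\frac{a-a'}2,n\Big)\le\frac{\varphi_\epsilon(a,n)+\varphi_\epsilon(a',n)}2 .$$
Take $a=P_s-P_{s_*}$, $a'=P_{s_0}-P_{s_*}$ and $\epsilon=2^{-i}/512$. The complexity which enters Theorem 4.2 at stage $i$ is then at most $C_*(\Delta/4096)$. The costs are summed as for the race.

For the lower bound, let $A_s$ be the event that the output is $s_*$. This output is wrong when $e(s)-e(s_*)$ is increased by $2\Delta_s$, for $s\ne s_*$. The condition for $s=s_*$ is vacuous. Lemma 4.3 applies with $2\Delta$. □

**Remark:** BGP stops at its first acceptance. Our race can be stopped in the same way, and the upper bound remains valid. If no mutation has a gain above $\theta_-$, all must be discarded, and the proof of the lower bound applies as well. We do not claim that stopping early is optimal when good mutations exist.

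## 5 Examples

Section 5.1 computes the complexity for rare patterns. Section 5.2 compares it with standard ways of sharing games. Section 5.3 shows what happens without replay.

### 5.1 Racing rare patterns

Consider a baseline and deterministic mutations, where $s$ leaves the baseline game with probability $p_s$. Then
$$C(\varepsilon)\le2\max_s\frac{p_s}{\varepsilon_s^2}+2\sum_s\frac{p_s^2}{\varepsilon_s^2}. \tag{10}$$
To see this, take $n=2\max_sp_s/\varepsilon_s^2$ on the records of the baseline. On any other record, take the largest value of $2p_s/\varepsilon_s^2$ among the mutations that play it, or 0 if there is none. Each kind of record contributes at most $1/2$ to the last sum in Eq. 2.

Conversely, the condition $n\le N$ gives $N\ge p_s/\varepsilon_s^2-1/\varepsilon_s$. By Cauchy–Schwarz, the records played by $s$ and not by the baseline contribute at least $p_s^2/\varepsilon_s^2-p_s/\varepsilon_s$ to $\sum\nu n$. Eq. 10 is therefore tight up to a constant when all $p_s\ge2\varepsilon_s$ and no two mutations share such a record.

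For $K$ patterns of frequency $p$, the $K/\varepsilon^2$ games of separate tests become about $(p+Kp^2)/\varepsilon^2$. This is also the cost of pairing the mutations with the baseline on $p/\varepsilon^2$ seeds and skipping identical games. In this simple case, Theorem 4.4 shows that pairing is nearly optimal.

### 5.2 Evaluating arbitrary policies

Take no baseline and a common accuracy $\varepsilon$. Let
$$\Gamma=\inf_Q\max_s\sum_x\frac{(\nu(x)P_s(x))^2}{Q(x)}\ge1,$$
where $Q$ ranges over all probability laws on records. This is the exponential of the Rényi radius of order 2 of the laws of the $K$ policies. Then
$$\frac{\Gamma}{\varepsilon^2}-\frac K\varepsilon\le C(\varepsilon)\le\frac{2\Gamma}{\varepsilon^2}. \tag{11}$$
For the upper bound, take $n=N\min(1,Q/\nu)$ and use $1/n\le(1+\nu/Q)/N$. For the lower bound, take $Q$ proportional to $\nu\,(n+\sum_sP_s/\varepsilon)$, whose total mass is at most $N+K/\varepsilon$.

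The best $Q$ need not be the law of any policy. Splitting nonetheless achieves its rate.

For example, suppose that one position occurs with probability $p=K^{-1/2}$, and that the $K$ policies play $K$ different final moves there. Otherwise they all produce the same record. Giving mass $1/2$ to this record and $1/(2K)$ to each of the others shows that $\Gamma\le2+2Kp^2=4$. In comparison:

- Playing all the distinct games of each seed costs at least $\sqrt K$ games per seed on average. With fair coins as results, it needs on the order of $1/\varepsilon^2$ seeds.
- Sampling from a mixture of the $K$ policies, as in multiple importance sampling (Veach & Guibas, 1995), leaves some policy with a weight of second moment at least $Kp=\sqrt K$.

### 5.3 Evaluating without replay

A procedure is *without replay* if it uses a new seed for every game. Such procedures cannot match even the informed procedures without replay.

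**Theorem 5.1 (Replay is necessary).** *Let $K=k^3$ with $k\ge2$, and take a common accuracy $\varepsilon\le1/(24k)$ and no baseline. There are $K$ deterministic policies with the following property. For every estimation procedure without replay that has risk $\delta$ in all environments, there is a coin environment, with games of at most two moves, in which:*

1. *this procedure plays at least $K^{2/3}/(1000\varepsilon^2)$ games on average;*
2. *$\Gamma\le6K^{1/3}$, and an informed procedure without replay needs only $O(K^{1/3}\varepsilon^{-2}\log(K/\delta))$ games.*

**Proof:** Write $[k]=\{1,\dots,k\}$. For $f:[M]\to[k]$, define an environment $\mathcal E_f$ as follows. The initial observation $u$ is uniform in $[M]$, and the first move is some $i\in[k]$. If $i\ne f(u)$, the game ends. Otherwise the game is *long*, and a second move $j\in[k^2]$ is played. All results are fair coins. The policy $(i,j)$ plays $i$, and then $j$ if asked. Call $f$ *balanced* if it takes each value on at most a fraction $2/k$ of $[M]$.

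First, assume that $f$ is balanced and known. Play $f(u)$ with probability $1/2$ and a uniform first move otherwise, then a uniform second move. The importance weight of each policy has second moment at most $2k+(2/k)\cdot2k^2=6k$. Hence $\Gamma\le6k$. A median of $O(\log(K/\delta))$ averages, each over $O(k/\varepsilon^2)$ games, gives item 2.

Second, consider the environment $\mathcal E$ in which $f(u)$ is replaced, for each seed, by a hidden uniform element of $[k]$. Let $\tau$ be the number of games of the procedure, and let $T=\lfloor k^2/(200\varepsilon^2)\rfloor$. We claim that $\Pr_{\mathcal E}(\tau>T)\ge1/4$ for every $M$. Suppose that this is false, and stop the procedure after $T$ games.

- Without replay, each game is long with probability $1/k$. So, for some $s=(i,j)$, the expected number of long games with moves $i,j$ is at most $T/k^4$.
- Increase the mean result of these games by $3k\varepsilon\le1/8$. This increases $e(s)$ by $3\varepsilon$.
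- The event $\{\tau\le T,\ |\hat g_s-1/2|\le\varepsilon\}$ has probability at least $1/2$ before this change, and at most $\delta$ after it.
- Eq. 9 gives $\log2\le\beta/2\le90\varepsilon^2T/k^2\le0.45$, a contradiction.

Third, draw $f$ uniformly at random. Given that their initial observations are distinct, the first $T$ trees have the same law under $\mathcal E_f$, averaged over $f$, as under $\mathcal E$. A repetition has probability at most $T^2/M$, and $f$ is balanced with probability tending to 1 as $M\to\infty$. For large $M$, some balanced $f$ therefore satisfies $\Pr_{\mathcal E_f}(\tau>T)\ge1/5$. Then $E\tau\ge(T+1)/5$, which gives item 1. □

## 6 Conclusions

With replayable seeds, the number of games needed to evaluate or race mutated policies is governed by one design problem, Eq. 2. Splitting along a norm approaches its value for every dynamics without learning that dynamics. The losses are logarithmic factors, a constant rescaling of the accuracies, and a term in the inverse of the finest accuracy. Without replay, no algorithm has this property.

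The results have several limits. We count games only, while *split* evaluates the $K$ policies at the visited positions. The savings therefore concern cases in which the environment is expensive and the policies are cheap to compare. The lower bounds are for independent noisy results, and for procedures that assume no Markov property or symmetry of the results. The constants are large, and we report no experiments.

**Further work:** We do not know whether the factor $\log(2/\gamma)$ in Theorem 4.5 is necessary. The optimal time to the first acceptance with shared games, when several mutations are good, also remains open.

## References

CATONI O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **48**(4).

CHEN Y., PACCHIANO A. & PASCHALIDIS I. (2024). Multiple-policy evaluation via density estimation. arXiv:2404.00195.

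DANN C., GHAVAMZADEH M. & MARINOV T. (2023). Multiple-policy high-confidence policy evaluation. In *AISTATS*.

DUDÍK M., HSU D., KALE S., KARAMPATZIAKIS N., LANGFORD J., REYZIN L. & ZHANG T. (2011). Efficient optimal learning for contextual bandits. In *UAI*.

FREUND Y. & SCHAPIRE R. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, **55**(1).

HOOCK J.-B. & TEYTAUD O. (2010). Bandit-based genetic programming with application to reinforcement learning.

JIA Z., LI G., RAKHLIN A., SEKHARI A. & SREBRO N. (2023). When is agnostic reinforcement learning statistically tractable? In *NeurIPS*.

KAHN H. & HARRIS T. (1951). Estimation of particle transmission by random sampling. *National Bureau of Standards Applied Mathematics Series*, **12**.

KAUFMANN E., CAPPÉ O. & GARIVIER A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, **17**.

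KEARNS M., MANSOUR Y. & NG A. (1999). Approximate planning in large POMDPs via reusable trajectories. In *NIPS*.

LI Z., RATLIFF L., NASSIF H., JAMIESON K. & JAIN L. (2022). Instance-optimal PAC algorithms for contextual bandits. In *NeurIPS*.

LIU S., CHEN C. & ZHANG S. (2024). Efficient multi-policy evaluation for reinforcement learning. arXiv:2408.08706.

MNIH V., SZEPESVÁRI C. & AUDIBERT J.-Y. (2008). Empirical Bernstein stopping. In *ICML*.

NARANG A., WAGENMAKER A., RATLIFF L. & JAMIESON K. (2024). Sample complexity reduction via policy difference estimation in tabular reinforcement learning. arXiv:2406.06856.

NG A. & JORDAN M. (2000). PEGASUS: a policy search method for large MDPs and POMDPs. In *UAI*.

VEACH E. & GUIBAS L. (1995). Optimally combining sampling techniques for Monte Carlo rendering. In *SIGGRAPH*.

WANG R. (2026). The certification exponent: instance-optimal sequential certification of policy improvement from history-dependent logs. arXiv:2610.24345.
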